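# The Price of a Strict Budget in Weakly Coupled Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser runs a copy of one finite Markov decision process for each of $M$ customers and pays for all actions from a common budget. If the budget need hold only in expectation, the decomposition of Boutilier and Lu solves the problem exactly. We ask how much value is lost when the budget must hold on every sample path. Concentration bounds this loss by $O(\sqrt M)$.

We first show that the true order, on generic instances with unbounded horizon, is set by two spectral radii. One, $\alpha$, measures how long a customer's spend can be kept adjustable at no loss. The other, $\rho$, measures how long it stays random afterwards. With discount factor $\gamma$, the loss is bounded if $\alpha>\gamma\rho$. If $\alpha<\gamma\rho$, it is $\Theta(M^\theta(\log M)^\kappa)$, where $\theta=\log(\gamma\rho/\alpha)/\log(\rho/\alpha^2)$ and $\kappa$ is explicit. Every exponent in $(0,1/2]$ occurs with two states.

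We then study reallocation of the budget. In the polynomial regime we find the best exponent attainable with $m$ reallocations, and show that the optimal order requires $\Theta(\log\log M)$ of them, with a sharp constant. Finally, we show that re-solving the allocation at every stage can lose a power of $M$ on a one-state instance whose optimal loss is bounded.

## 1 Introduction

Many allocation problems consist of independent Markov decision processes (MDPs) linked by one consumable resource. Boutilier and Lu [3] study this setting for advertising. They compute the value $V(b)$ of one customer as a function of the expected budget $b$, and divide a global budget among customers by a greedy knapsack algorithm. The resulting policy respects the budget in expectation, and often overspends in their experiments. Their remedy is *dynamic budget reallocation (DBRA)*, which divides the remaining budget again at every stage. They evaluate it by simulation.

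This suggests two questions. How much must any policy give up in order never to overspend? And does DBRA give up more than that?

The answers depend on a race. Value is lost whenever the realized spend misses the budget, in either direction. The advertiser can offset fluctuations for free using customers who still face a choice between two equally profitable plans. Their number falls like $M\alpha^t$ at best. Other customers have passed that choice but continue to spend at random. Their number falls like $M\rho^t$, so they create fluctuations of size $\sqrt{M\rho^t}$. Corrections are possible until these two quantities meet, and whatever fluctuation remains at that stage is lost.

Our first contribution (Thm. 4) turns this picture into matching upper and lower bounds, including logarithmic factors. The lower bound covers all history-dependent joint policies. The upper bound comes from a simple policy that holds groups of customers in reserve. Known bounds for weakly coupled MDPs are typically of order $1$ for nondegenerate instances and $\sqrt M$ in general. With a cumulative budget, we find a continuum of exact rates among finite, nondegenerate instances.

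Our second contribution concerns reallocation. We determine what each additional reallocation is worth (Thm. 8), and compute the exact order of the loss of DBRA on a family where it is far from optimal (Thm. 9).

Sec. 2 gives background and related work, and Sec. 3 defines the problem. Sec. 4 determines the price of a strict budget, and Sec. 5 treats reallocation. All proofs are in the appendix.

## 2 Background and Related Work

### 2.1 Budgeted MDPs

A *budgeted MDP* [3] has finite state and action sets $S$ and $A$, rewards $r(s,a)$, costs $c(s,a)\ge0$, and transition probabilities $P(s,a,s')$. Every state has a zero-cost action. We allow $\sum_{s'}P(s,a,s')<1$. With the missing probability the customer *leaves*, and generates no further cost or reward.

Costs and rewards are both discounted by $\gamma\in(0,1]$. If $\gamma=1$, we assume that the customer leaves almost surely from every state under every stationary deterministic policy.

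Fix an initial state $s_0$. A *flow* is a vector $y\ge0$ satisfying
$$\sum_a y(s,a)-\gamma\sum_{s',a'}y(s',a')P(s',a',s)=\mathbf 1[s=s_0]\qquad(s\in S).$$
We use the following standard facts [1, 12]. A constant $H$ bounds the expected discounted lifetime under every policy from every state. The expected discounted visit counts of any policy form a flow. Each flow $y$ arises from the stationary policy that picks actions in proportion to $y(s,\cdot)$. The flows form a polytope whose vertices come from stationary deterministic policies.

The value function is
$$V(b)=\max\{r\cdot y:\ y\text{ a flow},\ c\cdot y\le b\}.\tag{1}$$
It is piecewise linear and concave. Its breakpoints are the *useful budget levels*. It increases strictly up to a level $b_{\max}$ and is constant thereafter.

### 2.2 Weakly Coupled MDPs

Decomposition followed by repeated reallocation goes back to Meuleau et al. [13]. De Nijs et al. [7] use concentration to limit the probability that a decomposed policy violates its constraints.

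The sharpest asymptotic results concern budgets that are renewed at every stage. We quote them as total, rather than per-process, gaps to the linear programming relaxation. Over a finite horizon the gap is $O(\sqrt M)$, and it is $O(1)$ under nondegeneracy [18]. Re-solving attains these rates [4, 8]. Zhang and Frazier [19] prove an $O(\sqrt M)$ bound for discounted infinite-horizon restless bandits. Hong et al. [10] give conditions for an $O(1)$ gap under average reward. In our problem the budget is cumulative, and the population that can absorb errors dies out.

### 2.3 Re-solving in Online Allocation

Cumulative budgets are well studied when requests arrive exogenously over $n$ rounds. One re-solve improves on the $\sqrt n$ loss [15], and frequent re-solving has bounded loss under nondegeneracy [11]. Bumpensanti and Wang [5] introduced a schedule of $O(\log\log n)$ re-solves that become denser near the end. Our schedule adapts their idea, and our lower bound on the number of reallocations resembles grid arguments for batched bandits [14].

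Ranges of polynomial rates are known in online allocation [2, 20], where they come from the local shape of a continuous request distribution. Ours come from the transition structure of a finite MDP.

It is also known that re-solving can hurt [17]. Chen [6] shows this for a single controlled Markov state at a degenerate optimum, and proves bounded loss in the nondegenerate irreducible case. Our example for DBRA is nondegenerate.

## 3 MDPs with a Strict Global Budget

There are $M$ customers, all starting at $s_0$, and the global budget is $Mb$. Random customer types can be encoded in the first transition. Customers move independently given their actions. A *joint policy* may use the entire history and may randomize. Let $\mathrm{Sp}$ and $\mathrm{Rw}$ be its total discounted spend and reward. The policy is *strict* if $\mathrm{Sp}\le Mb$ almost surely.

The best value subject to $\mathbb E\,\mathrm{Sp}\le Mb$ is $MV(b)$, since the average of the customers' flows is a flow. The *price of a strict budget* is
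$$G(M)=MV(b)-\sup_{\text{strict}}\mathbb E\,\mathrm{Rw}.$$

**Definition 1.** A budget $b\in(0,b_{\max})$ is *regular* if it is not a useful level and (1) has a unique optimal flow.

**Proposition 1.** *Fix $P$, $c$, $\gamma$ and $s_0$. For Lebesgue-almost every $r$, all but finitely many $b\in(0,b_{\max})$ are regular.*

From now on $b$ is regular, and $\lambda>0$ is the slope of $V$ at $b$.

We also measure how often a policy coordinates its customers. A policy has *reallocation stages* $t_1<\dots<t_m$, fixed in advance, if it works as follows. At stage $0$ and at each $t_n$, it observes the joint history, including past random choices, and hands each customer a single-customer policy. Until the next such stage, each customer follows that policy using only its own history and independent random bits.

Customers who act independently cannot enforce a joint cap. To compare such policies, we fix a penalty rate $\lambda'>\lambda$ and define the *loss* of any joint policy as
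$$MV(b)-\mathbb E\,\mathrm{Rw}+\lambda'\,\mathbb E(\mathrm{Sp}-Mb)^+ .$$
Thus $G(M)$ is the infimum of the loss over strict policies. Let $G_m(M)$ be its infimum over policies with at most $m$ reallocation stages, which may depend on $M$.

Throughout, $M$ is large. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend on the instance and other fixed parameters, but not on $M$, the stage or the policy.

## 4 The Price of a Strict Budget

We identify the two decay rates, state the main result, and then develop the three steps of its proof.

### 4.1 Flexible and Volatile States

Let $y$ be the optimal flow. Call action $a$ *tight* at $s$ if $y(s,a)>0$, and let $S_+$ be the set of states with a tight action. A policy is *tight* if it uses only tight actions. The states reachable by tight policies are exactly those of $S_+$. The next result is a form of the familiar fact that one constraint requires only one randomization [1].

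**Proposition 2.**

*(a) Exactly one state $z\in S_+$ has two tight actions, and every other state of $S_+$ has one. Let $\pi_0,\pi_1$ be the two tight stationary deterministic policies, with expected spends $C_0(s),C_1(s)$ from state $s$. They can be labeled so that $C_0(s_0)<b<C_1(s_0)$. The flows of tight policies form the segment between the flows of $\pi_0$ and $\pi_1$.*

*(b) There is a function $\Delta\ge0$ on $S\times A$, vanishing exactly on tight pairs, such that every joint policy satisfies*
$$MV(b)-\mathbb E\,\mathrm{Rw}=\lambda\,\mathbb E[Mb-\mathrm{Sp}]+\mathbb E\sum_{t,i}\gamma^t\Delta(s_t[i],a_t[i]).\tag{2}$$

Here $s_t[i]$ and $a_t[i]$ are the state and action of customer $i$ at stage $t$.

**Definition 2.** A state of $S_+$ is *flexible* if $z$ can be reached from it by zero or more tight actions, and *rigid* otherwise. A rigid state is *volatile* if the total discounted spend from it, under tight actions, has positive variance. Let $\Phi$ and $\Psi$ be the sets of flexible and volatile states.

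Under tight actions a rigid customer never becomes flexible, and a rigid customer outside $\Psi$ never enters $\Psi$. Put $w=C_1-C_0$. If $\tau$ is the hitting time of $z$, then $w(s)=w(z)\,\mathbb E_s[\gamma^\tau;\tau<\infty]$. So $w$ is positive on $\Phi$ and zero elsewhere. It is the range over which a customer's expected spend can be adjusted for free.

Let $P_0,P_1$ be the transition matrices of $\pi_0,\pi_1$ restricted to $\Phi$, and let $Q$ be their common transition matrix on $\Psi$. Writing $\operatorname{sr}$ for the spectral radius, define
$$\alpha=\max\{\operatorname{sr}(P_0),\operatorname{sr}(P_1)\},\qquad\rho=\operatorname{sr}(Q),$$
with $\rho=0$ if $\Psi$ is empty. Let $F_t$ be the supremum of $\Pr(s_t\in\Phi)$ over tight single-customer policies. Matrix norms are maximum absolute row sums.

**Proposition 3.** *One policy $\pi_*\in\{\pi_0,\pi_1\}$ has $\Pr(s_t\in\Phi)\gtrsim F_t$ for all $t$. There are integers $j,k\ge0$ such that $F_t\asymp(t+1)^j\alpha^t$ if $\alpha>0$, and $\|Q^t\|\asymp(t+1)^k\rho^t$ if $\rho>0$. If $\alpha=0$, then $F_t=0$ for large $t$.*

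This is an instance of growth optimality for controlled nonnegative matrices [16]. We include a short direct proof.

### 4.2 The Exponent

For $0<\alpha<\gamma\rho$ put
$$\theta(\alpha,\rho)=\frac{\log(\gamma\rho/\alpha)}{\log(\rho/\alpha^2)}\in\left(0,\tfrac12\right),$$
and put $\theta(0,\rho)=\tfrac12$.

**Theorem 4.** *Let $b$ be regular and $\max\{\alpha,\rho\}>0$.*

*(a) If $\alpha<\gamma\rho$, then*
$$G(M)\asymp M^{\theta}(\log M)^{\kappa},\qquad\theta=\theta(\alpha,\rho),$$
*where $\kappa=k(1-\theta)-j(1-2\theta)$ if $\alpha>0$, and $\kappa=0$ if $\alpha=0$.*

*(b) If $\alpha>\gamma\rho$, then $G(M)=O(1)$.*

*(c) If $\alpha=\gamma\rho$, then $G(M)=O((\log M)^{k+1})$.*

In the excluded case $\alpha=\rho=0$, all choice and all randomness in spend end within $|S|$ stages, so the horizon is effectively finite. Part (b) applies in particular when every state of $S_+$ can reach $z$ and lifetimes are unbounded.

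**Example.** Take $\gamma=1$, parameters $\alpha\in[0,1)$ and $\rho\in(0,1)$, and two states. Each customer starts as a *prospect*.

- A prospect can be left alone at no cost. It then stays with probability $\alpha$ and otherwise leaves. Alternatively, it can be made a *subscriber* at cost 1. Neither action earns a reward.
- A subscriber can be served at cost 1 for reward 1. It then stays with probability $\rho$ and otherwise leaves. An unserved subscriber leaves, with no cost or reward.

Here $V(b)=b/(2-\rho)$ up to $b_{\max}=(2-\rho)/(1-\rho)$. The only optimal flow serves every subscriber and recruits just enough prospects to spend $b$. So every $b\in(0,b_{\max})$ is regular, prospects are flexible, subscribers are volatile, and $j=k=0$. For $\alpha=1/4$ and $\rho=1/2$ we get $G(M)\asymp M^{1/3}$. As $\alpha$ ranges over $[0,\rho)$, the exponent takes every value in $(0,1/2]$.

### 4.3 Tracking the Budget

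The *tracking error* of a tight joint policy is $\mathbb E|\mathrm{Sp}-Mb|$. Eq. (2) lets us replace the original problem by that of minimizing this quantity.

**Proposition 5.**

*(a) For every joint policy there is a tight joint policy, with the same reallocation stages, whose tracking error is at most a constant times the loss of the original.*

*(b) A tight joint policy with tracking error $e$ has loss $\lesssim e$. Cutting off its payments when the budget runs out gives a strict policy with loss $\lesssim1+e$.*

### 4.4 The Reserve Policy

Assume $0<\alpha<1$. The proof of Thm. 4 handles the two endpoints. Let $\beta=\max\{\alpha,\rho\}$. Let $\ell$ equal $k$, $j+k+1$ or $j$ according as $\alpha<\rho$, $\alpha=\rho$ or $\alpha>\rho$. Put
$$f_t=(t+1)^j\alpha^t,\qquad v_t=(t+1)^\ell\beta^t,\qquad\sigma_t=\sqrt{Mv_t}.$$
The *leverage* $L_t=\gamma^tMf_t$ is the scale of the free adjustments available at stage $t$. The *noise* $N_t=\gamma^t\sigma_t$ bounds the scale of the fluctuations still to come. Let $T$ be the first stage with $L_T\le N_T$, and put
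$$\nu=-\log(\gamma\sqrt\beta),\qquad\mu=-\log(\gamma\alpha),\qquad\eta=\nu/\mu\in(0,1).$$

Fix $\eta'\in(\eta,1)$ and a small $\varepsilon>0$. Define $d_0=T$, $d_n=\lfloor\eta'd_{n-1}\rfloor$ and $t_n=T-d_n$. Let $m^*$ be the first index with $d_{m^*}=0$. For $m\le m^*$, the *reserve policy* with $m$ reallocations is as follows.

1. For $n=1,\dots,m$, place $\lfloor\varepsilon M/(d_n+1)^2\rfloor$ customers in group $n$. The rest form group $0$.
2. A customer in group $n$ follows $\pi_*$ before stage $t_n$. At that stage it is *committed* to $\pi_0$ or $\pi_1$ for good.
3. Maintain a forecast $Z$ of $\mathrm{Sp}-Mb$. This is the conditional expectation computed as if each outstanding commitment were to be decided by a fair coin.
4. At stage $t_n$, take the members of group $n$ one at a time. Commit each to $\pi_0$ if $Z>0$ and to $\pi_1$ otherwise, and update $Z$.

Committing a customer in state $s$ at stage $t$ moves $Z$ by $\gamma^tw(s)/2$ in the direction of zero. The schedule ensures that each group can almost always cancel the error accumulated since the previous group was committed.

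**Proposition 6.** *For small enough $\varepsilon$, the reserve policy has tracking error $\lesssim1+N_{t_m}$, uniformly in $m\le m^*$.*

### 4.5 Variance That Cannot Be Corrected

Conversely, a policy that comes close to the budget must send a constant fraction of its customers through every volatile state, and must do so early. Their later fluctuations can be offset only by customers who are still flexible when the policy next reallocates.

**Proposition 7.** *Suppose $0\le\alpha<\rho$, and define $\sigma_t$ and $N_t$ using $v_t=(t+1)^k\rho^t$. There are constants $\varepsilon_0,K>0$ and a stage $u_0$ with the following property. Let a tight joint policy have tracking error $e\le\varepsilon_0M$ and no reallocation strictly between stages $t$ and $t'$, where $u_0\le t\le t'$ and $\sigma_t\ge K$. Then*
$$e\ge\varepsilon_0N_t-K\gamma^{t'}MF_{t'}.$$

With $t'=t$, the condition on reallocations is vacuous. Taking $t$ slightly beyond $T$ then matches the upper bound of Prop. 6 for $m=m^*$.

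## 5 Budget Reallocation

### 5.1 The Number of Reallocations

The policies of [3] reallocate either never or at every stage. Props. 6 and 7 also determine what happens between these extremes.

**Theorem 8.** *Suppose $0<\alpha<\gamma\rho$. Let $\theta=\theta(\alpha,\rho)$ and $\eta=\log(\gamma\sqrt\rho)/\log(\gamma\alpha)$.*

*(a) For each fixed $m\ge0$,*
$$G_m(M)=M^{\theta+(1/2-\theta)\eta^m+o(1)}.$$

*(b) Put $m_0=\log\log M/\log(1/\eta)$ and fix $\delta\in(0,1)$. If $m\ge(1+\delta)m_0$, then $G_m(M)=O(G(M))$. If $m\le(1-\delta)m_0$, then $G_m(M)/G(M)\to\infty$.*

By Prop. 5(b), the upper bounds still hold when a cutoff is added to make the policy strict. In our example with $\alpha=1/4$ and $\rho=1/2$, the exponents for $m=0,1,2$ are $1/2$, $3/8$ and $11/32$, and the limit is $1/3$.

### 5.2 Dynamic Budget Reallocation

Reallocating often is not sufficient. Consider a single state with two actions. *Paying* costs 1, earns reward 1, and retains the customer with probability $p$. *Idling* has no cost or reward, and retains the customer with probability $q<p$. Then $V(b)=\min\{b,1/(1-\gamma p)\}$, with useful levels $0$ and $1/(1-\gamma p)$.

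Suppose $X$ customers remain and the remaining budget, in current units, is $B$. The greedy algorithm of [3] gives the upper level to as many customers as it can, randomizes for at most one, and gives the rest nothing. So DBRA pays for $\min\{X,(1-\gamma p)B\}$ customers, rounded to an adjacent integer. We allow any rounding rule that keeps the policy strict.

**Theorem 9.** *Let $p<1$, $0\le q<\gamma p$ and $0<b<1/(1-\gamma p)$. Then $G(M)=O(1)$, but the loss of DBRA is $\asymp M^{\theta(q,p)}$.*

DBRA pays only for customers whom it can afford to fund for life. If these leave sooner than expected, the freed budget is useful only if some unfunded customers remain. But the unfunded customers have been idled, so they disappear at the faster rate $q$. The reserve policy pays to keep them available.

## 6 Concluding Remarks

We have shown that the price of a strict budget depends on whether flexibility or randomness lasts longer. The same comparison gives the value of each reallocation. It also exposes a limit of allocating by value functions alone: plans with the same expected value and spend can differ in how long they keep a customer adjustable.

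Our results are asymptotic for a fixed instance. At the threshold $\alpha=\gamma\rho$ we give only a polylogarithmic upper bound. We have not treated non-unique optimal flows, adaptively chosen reallocation stages, or undiscounted spend combined with discounted reward, which the experiments in [3] use. Several simultaneous budgets would be a natural next case, since different directions in cost space can then lose flexibility at different rates.

## A Appendix: Proofs of Main Results

Write $c_{\max}=\max c$ and $r_{\max}=\max|r|$, and let $c_{\min}$ be the smallest positive cost. We read $\gamma^\tau$ as $0$ when $\tau=\infty$. Under a tight joint policy, each customer's trajectory has the law of a tight single-customer policy, because the other customers can be simulated.

### Proof of Proposition 1

Suppose some $b\in(0,b_{\max})$ has distinct optimal flows $y,y'$. Both have cost exactly $b$, since $V$ is strictly increasing there. Take the face of the flow polytope that contains their midpoint in its relative interior. Let $E$ be the space of directions parallel to this face and orthogonal to $c$. It contains $y-y'\ne0$, and optimality of the midpoint forces $r\perp E$.

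There are finitely many faces, so $r$ lies in a fixed finite union of proper subspaces. Outside that union, only the finitely many useful levels fail to be regular. ∎

### Proof of Proposition 2

The dual of (1) minimizes $h(s_0)+\hat\lambda b$ over $h\in\mathbb R^S$ and $\hat\lambda\ge0$, subject to
$$\Delta(s,a):=h(s)-\gamma\sum_{s'}P(s,a,s')h(s')-r(s,a)+\hat\lambda c(s,a)\ge0 .$$
Every solvable linear program has an optimal primal-dual pair in which exactly one member of each complementary pair is positive [9]. Since $y$ is the only primal optimum, we may choose a dual optimum with $\Delta=0$ exactly on tight pairs. The multiplier $\hat\lambda$ is a supergradient of $V$ at $b$, so it equals $\lambda$.

The flow equations and strong duality give, for every flow $y'$,
$$r\cdot y'=V(b)+\lambda(c\cdot y'-b)-\Delta\cdot y'.\tag{3}$$
Summing over customers proves (b).

Let $\mathcal F$ be the face of flows supported on tight pairs. Then $y$ lies in its relative interior. For $b'$ near $b$ we have $V(b')=V(b)+\lambda(b'-b)$. By (3), an optimal flow for $b'$ therefore lies in $\mathcal F$ and has cost $b'$. Hence cost is not constant on $\mathcal F$. If $\dim\mathcal F\ge2$, we could move $y$ within $\mathcal F$ at constant cost, and (3) would give a second optimum. So $\mathcal F$ is a segment.

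The flow equations on $S_+$ have rank $|S_+|$ in the tight variables, because the columns of any deterministic policy form an invertible matrix. Thus there are $|S_+|+1$ tight pairs. The endpoints of $\mathcal F$ are vertices, so they are the flows of $\pi_0$ and $\pi_1$. Since $y$ is interior, $b$ lies strictly between their costs. ∎

### Proof of Proposition 3

If neither tight action at $z$ can lead into $\Phi$, then $\Pr(s_t\in\Phi)$ is the same for all tight policies, and either choice of $\pi_*$ works.

Otherwise, let $\Phi'$ be the set of flexible states reachable from $z$ by tight actions. It is strongly connected, and each of its states has a predecessor in it. Restrict $P_0,P_1$ to $\Phi'$ and consider the coordinatewise maximum $u\mapsto\max\{P_0u,P_1u\}$. This map is continuous and nonzero on the probability simplex. Brouwer's theorem, applied to its normalization, gives a nonzero $u\ge0$ and $\omega>0$ with
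$$\max\{P_0u,P_1u\}=\omega u.$$
A zero of $u$ would spread to all successors, so $u>0$. The two matrices differ only in row $z$, so one of them satisfies $P_*u=\omega u$. Let $\pi_*$ be the corresponding policy.

Extend $u$ by zero outside $\Phi'$. From any start in $\Phi'$, the process $\omega^{-t}u(s_t)$ is a supermartingale under every tight policy and a martingale under $\pi_*$. From such a start, $\Pr(s_t\in\Phi)$ is therefore $\lesssim\omega^t$ under every tight policy and $\gtrsim\omega^t$ under $\pi_*$. No choice is made before $\Phi'$ is entered. Conditioning on the time and state of entry proves the first claim.

In both cases $F_t\lesssim\|P_*^t\|$, where the matrices are now taken on all of $\Phi$. Conversely, each $s\in\Phi$ is reached with positive probability at some fixed stage $n$ by some tight policy. Hence $F_t\ge F_{t+n}\gtrsim(P_a^t\mathbf 1)(s)$ for $a=0,1$. It follows that
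$$F_t\asymp\|P_*^t\|\asymp\max_a\|P_a^t\|.$$
The remaining claims follow from the Jordan forms of $P_*$ and $Q$. ∎

### Proof of Proposition 5

By (2), the loss of any joint policy equals
$$\lambda\,\mathbb E(Mb-\mathrm{Sp})^++(\lambda'-\lambda)\,\mathbb E(\mathrm{Sp}-Mb)^++\mathbb E\sum_{t,i}\gamma^t\Delta(s_t[i],a_t[i]).\tag{4}$$

(a) Let $\tau_i$ be the first stage at which customer $i$ is prescribed a non-tight action. By (4), the loss is $\gtrsim\mathbb E|\mathrm{Sp}-Mb|+\mathbb E\sum_i\gamma^{\tau_i}$.

From stage $\tau_i$ on, let customer $i$ follow $\pi_0$, and feed the original policy a simulated continuation for that customer. The new policy is tight. The change is made separately for each customer, so it adds no reallocation stage. The expected absolute difference between the two spends is at most $2Hc_{\max}\mathbb E\sum_i\gamma^{\tau_i}$, which proves (a).

(b) The first claim follows from (4). For the second, list the prescribed positive payments by stage and then by customer. Refuse the first payment that takes their discounted total above $Mb$, and refuse all later ones. Let $\tau_i$ be the stage of customer $i$'s first refusal. From then on, that customer takes zero-cost actions, and the tight policy is fed a simulated continuation. The resulting policy is strict.

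Every refused payment except the first lies wholly above the budget. With $\mathrm{Sp}$ denoting the spend of the tight policy, this gives
$$\sum_i\gamma^{\tau_i}\le1+(\mathrm{Sp}-Mb)^+/c_{\min}.$$
The expected reward changes by at most $2Hr_{\max}\mathbb E\sum_i\gamma^{\tau_i}\lesssim1+e$. ∎

### Estimates on Leverage and Noise

Decompose according to the last flexible stage. Under every tight policy,
$$\Pr(s_t\in\Phi\cup\Psi)\le F_t+\sum_{u<t}F_u\|Q^{t-u-1}\|\lesssim v_t.\tag{5}$$
Under $\pi_*$ we have $\Pr(s_t\in\Phi)\gtrsim f_t$. We also have $\alpha<\sqrt\beta$ and $\gamma\sqrt\beta<1$. Finally, $\ell=0$ if $\beta=1$, because the powers of $Q$ are bounded. The estimates below and the proof of Prop. 6 use only these properties of $f_t$ and $v_t$.

The ratio
$$L_t/N_t=\sqrt M\,(t+1)^{j-\ell/2}(\alpha/\sqrt\beta)^t$$
changes by a bounded factor at each stage. So $L_T\asymp N_T$, that is, $Mf_T\asymp\sigma_T$. Consequently
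$$T\asymp\log M,\qquad(\beta/\alpha^2)^T\asymp MT^{2j-\ell},\qquad N_T\asymp T^{\ell-j}(\gamma\beta/\alpha)^T.\tag{6}$$
For $t\ge u$ we have $1\le(t+1)/(u+1)\le t-u+1$. This gives
$$\sum_{t\ge u}N_t\lesssim N_u\quad(u\ge0),\qquad\sigma_t\gtrsim\sigma_T\asymp v_T/f_T\gtrsim1\quad(t\le T).\tag{7}$$
With $D=\max\{j,\ell\}$, it also gives, for $0\le d\le T$,
$$(d+1)^{-D}\lesssim\frac{N_{T-d}}{N_T\exp(\nu d)}\lesssim1,\qquad(d+1)^{-D}\lesssim\frac{L_{T-d}}{N_T\exp(\mu d)}\lesssim1.\tag{8}$$
If $\alpha<\rho$, then (7) shows that $\sigma_T\to\infty$.

### Proof of Proposition 6

*Fluctuations of the forecast.* The forecast $Z$ is the spend so far, plus each customer's discounted expected remaining spend, minus $Mb$. The transitions from stage $t$ to stage $t+1$ change it by $\gamma^{t+1}\xi_t$. Given the past, $\xi_t$ is a sum of independent, centered, uniformly bounded terms, one per customer. The term vanishes for a customer outside $\Phi\cup\Psi$, whose remaining spend is deterministic.

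Let $A_t$ be the number of customers in $\Phi\cup\Psi$ at stage $t$. Hoeffding's inequality gives $\mathbb E|\xi_t|^R\lesssim\mathbb EA_t^{R/2}$ for each fixed even $R$. By (5), $\|\xi_t\|_2\lesssim\sigma_t$ for all $t$.

For higher moments, sample in advance each customer's trajectory up to its commitment stage, together with both possible continuations. Do this independently across customers. Then $A_t$ is at most the number of customers for whom either of the two trajectories is in $\Phi\cup\Psi$ at stage $t$. This is a sum of independent indicators with total mean $\lesssim\sigma_t^2$. Hence $\mathbb EA_t^{R/2}\lesssim1+\sigma_t^R$, and (7) gives $\|\xi_t\|_R\lesssim\sigma_t$ for $t\le T$.

Put $\Xi_n=\sum_{t_{n-1}\le t<t_n}\gamma^{t+1}\xi_t$. By Minkowski's inequality and (7),
$$\|\Xi_n\|_R\lesssim N_{t_{n-1}}.\tag{9}$$

*Effect of the commitments.* Let $Z_n^-$ and $Z_n$ be the forecasts just before and just after group $n$ is committed. Put $\bar w=\max w$ and
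$$W_n=\tfrac12\gamma^{t_n}\sum_{i\in\text{group }n}w(s_{t_n}[i]),$$
where $w=0$ for a departed customer. Each commitment either reduces $|Z|$ by its full step or crosses zero and leaves $|Z|\le\bar w$. Therefore
$$|Z_n|\le\max\{\bar w,\ |Z_n^-|-W_n\}.$$

Let $g=\min\{b-C_0(s_0),\,C_1(s_0)-b\}>0$. The forecast spend of a member of group $0$ differs from $b$ by $w(s_0)/2-g$. The other groups contain at most $2\varepsilon M$ customers, since the $d_n$ are distinct. So
$$|Z_0^-|\le W_0-(1-2\varepsilon)Mg+2\varepsilon MHc_{\max}\le W_0$$
for small $\varepsilon$, and hence $|Z_0|\le\bar w$. Since $Z_n^-=Z_{n-1}+\Xi_n$, induction gives
$$|Z_m|\le\bar w+\sum_{n=1}^m(|\Xi_n|-W_n)^+.\tag{10}$$

*Each group is large enough.* Fix $n\ge1$, and write $d=d_{n-1}$ and $\delta=(\mu\eta'-\nu)/2>0$. The number of flexible members of group $n$ at stage $t_n$ is binomial, with mean $J_n\gtrsim Mf_{t_n}/(d_n+1)^2$. Since $\eta'd-1\le d_n\le d$, (8) yields
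$$\gamma^{t_n}J_n\gtrsim\exp(\delta d)\,N_{t_{n-1}}.$$
In particular, $J_n\gtrsim\exp(\delta d)$ by (7).

Now $w$ is bounded away from zero on $\Phi$. By the Chernoff bound, there is a number $x_n\asymp\exp(\delta d)N_{t_{n-1}}$ with $\Pr(W_n<x_n)\le\exp(-J_n/8)$. Using (9), the Cauchy–Schwarz inequality and (8),
$$\mathbb E(|\Xi_n|-W_n)^+\le\frac{\mathbb E|\Xi_n|^R}{x_n^{R-1}}+\|\Xi_n\|_2\Pr(W_n<x_n)^{1/2}\lesssim N_T\exp\big((\nu-(R-1)\delta)d\big).$$
Choose $R$ with $(R-1)\delta>\nu$. The values $d_{n-1}$ are distinct positive integers, so (10) gives $\mathbb E|Z_m|\lesssim1+N_T$.

*After the last commitment.* The expected discounted spend after stage $t$ tends to zero. So the forecast converges to $\mathrm{Sp}-Mb$ in $L^1$, and
$$\mathrm{Sp}-Mb=Z_m+\sum_{t\ge t_m}\gamma^{t+1}\xi_t .$$
By (7), the series has expected absolute value $\lesssim N_{t_m}$, and $N_T\lesssim N_{t_m}$. ∎

### Proof of Proposition 7

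*Many customers are volatile at stage $t$.* The customers' average flow $\bar y$ lies in the segment $\mathcal F$, and $|c\cdot\bar y-b|\le\varepsilon_0$. Cost parametrizes this segment, so $\bar y\ge y/2$ if $\varepsilon_0$ is small.

Let $X_u(s)$ count the customers in state $s$ at stage $u$. For each $s\in\Psi$ we have $\sum_u\gamma^u\,\mathbb EX_u(s)\gtrsim M$. Bound (5), which also holds when $\alpha=0$, gives $\mathbb EX_u(s)\lesssim Mv_u$. Moreover $\sum_u\gamma^uv_u<\infty$. So for a suitable constant $u_0$, some $u\le u_0$ has $\mathbb EX_u(s)\gtrsim M$. Since $X_u(s)\le M$, it follows that $X_u(s)\gtrsim M$ with probability $\gtrsim1$.

Apply this to a state $s$ with $(Q^t\mathbf 1)(s)=\|Q^t\|$. The customers in $s$ at stage $u$ face no further choices. They are volatile at stage $t$ independently, each with probability
$$(Q^{t-u}\mathbf 1)(s)\ge\|Q^t\|\gtrsim v_t.$$
Let $X$ be the total number of volatile customers at stage $t$. If $K$ is large, Chebyshev's inequality shows that $X\gtrsim\sigma_t^2$ with probability $\gtrsim1$. Hence $\mathbb E\sqrt X\gtrsim\sigma_t$.

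*Their fluctuation survives.* Let $\mathrm{Sp}'$ be the spend if the policy is followed before stage $t'$ and every customer follows $\pi_0$ from then on. Couple the two processes so that only customers who are flexible at stage $t'$ can differ. Then
$$\mathbb E|\mathrm{Sp}-\mathrm{Sp}'|\le2Hc_{\max}\gamma^{t'}MF_{t'}.\tag{11}$$

Condition on the history up to stage $t$, including any reallocation made at that stage. In the modified process, the customers' remaining spends are independent. Condition also on the remaining spends of all customers who are not volatile at stage $t$. Then $\mathrm{Sp}'-Mb=\gamma^t(x+Y)$, where $x$ is fixed and $Y$ is a sum of $X$ independent centered variables.

Each of these variables is the centered spend from a volatile state. It has variance $\gtrsim1$. Its fourth moment is $\lesssim1$, because the spend is bounded if $\gamma<1$ and has an exponential tail if $\gamma=1$. For $X\ge1$, Hölder's inequality gives
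$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\gtrsim\sqrt X.$$
Also $\mathbb E|Y|\le\mathbb E|x+Y|+|x|\le2\,\mathbb E|x+Y|$. Removing the conditioning,
$$\mathbb E|\mathrm{Sp}'-Mb|\gtrsim\gamma^t\,\mathbb E\sqrt X\gtrsim N_t.$$
Together with (11), this proves the claim. ∎

### Proof of Theorem 4

*Upper bounds.* Let $0<\alpha<1$. Props. 5(b) and 6, with $m=m^*$, give $G(M)\lesssim1+N_T$. We evaluate $N_T$ by (6).

- If $\alpha<\gamma\rho$, then $\beta=\rho$ and $\ell=k$. Since $\gamma\rho/\alpha=(\rho/\alpha^2)^\theta$,
$$N_T\asymp T^{k-j}(MT^{2j-k})^\theta\asymp M^\theta(\log M)^\kappa.$$
- If $\alpha=\gamma\rho$, then $N_T\asymp T^{\ell-j}\le T^{k+1}$.
- If $\gamma\rho<\alpha\le\rho$, then $\gamma\beta/\alpha<1$, so $N_T\lesssim1$.
- If $\alpha>\rho$, then $N_T\asymp\gamma^T\le1$.

If $\alpha=1$, then $\gamma<1$ and we are in case (b). Run the construction with some $\tilde\alpha\in(\gamma,1)$ in place of $\alpha$, and with $\beta=1$ and $j=\ell=0$. Bound (5) and the properties listed after it still hold. So Prop. 6 applies, and $N_T\asymp(\gamma/\tilde\alpha)^T\le1$.

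If $\alpha=0$, assign customers to $\pi_0$ and $\pi_1$ at stage $0$ so that the expected spend is within $w(s_0)$ of $Mb$. Their spends are independent with bounded variance. The tracking error is $O(\sqrt M)$, and Prop. 5(b) applies.

*Lower bound in (a).* By Prop. 5(a), it suffices to bound the tracking error $e$ of an arbitrary tight joint policy. We may assume $e\le\varepsilon_0M$, since otherwise the bound is immediate.

If $\alpha=0$, apply Prop. 7 with $t=t'\ge u_0$ a constant for which $F_t=0$. This gives $e\gtrsim\sqrt M$.

If $\alpha>0$, take $t=t'=T+d$. Then
$$\gamma^tMF_t/N_t\lesssim L_t/N_t\le(d+1)^j(\alpha/\sqrt\rho)^d.$$
Fix a constant $d$ for which the left side is at most $\varepsilon_0/(2K)$. Since $\sigma_{T+d}\asymp\sigma_T\to\infty$, Prop. 7 gives $e\ge\varepsilon_0N_{T+d}/2\asymp N_T$. ∎

### Proof of Theorem 8

Here $G(M)\asymp N_T=M^{\theta+o(1)}$. Since $N_T=\sqrt M(T+1)^{k/2}\exp(-\nu T)$, we also have $\exp(\nu T)=M^{1/2-\theta+o(1)}$.

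*Upper bound.* Fix $\eta'\in(\eta,1)$ and use the reserve policy with $\min\{m,m^*\}$ reallocations. Its last value of $d_n$ is at most $(\eta')^mT$. By Props. 5(b) and 6 and by (8),
$$G_m(M)\lesssim N_T\exp\big(\nu(\eta')^mT\big).\tag{12}$$

*Lower bound.* Fix $\eta''\in(0,\eta)$, and suppose that $(\eta'')^mT\to\infty$. By Prop. 5(a), it suffices to consider a tight policy with at most $m$ reallocations and tracking error $e$.

Put $d'_0=T-u_0$ and $d'_{n+1}=\lceil\eta''d'_n\rceil$. This sequence is non-increasing, and $d'_n\ge(\eta'')^m(T-u_0)\to\infty$ for $n\le m$. The $m+1$ open intervals $(T-d'_n,\,T-d'_{n+1})$, for $0\le n\le m$, are disjoint. So one of them, say $(t,t')$ with index $n$, contains no reallocation stage. By (8),
$$L_{t'}/N_t\lesssim(d'_n+1)^D\exp\big((\mu\eta''-\nu)d'_n\big)\to0.$$

Also $t\ge u_0$ and $\sigma_t\gtrsim\sigma_T\to\infty$. Prop. 7 therefore gives $e\gtrsim N_t$ when $e\le\varepsilon_0M$. The same holds when $e>\varepsilon_0M$, because $N_t\lesssim\sqrt M$. Using (8) again,
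$$G_m(M)\gtrsim N_T\exp\big((\nu-o(1))(\eta'')^mT\big).\tag{13}$$

For fixed $m$, let $\eta'$ and $\eta''$ tend to $\eta$ in (12) and (13). This proves (a).

For (b), recall that $T\asymp\log M$. If $m\ge(1+\delta)m_0$, then $(\eta')^mT=O(1)$ for $\eta'$ close enough to $\eta$, and (12) applies. If $m\le(1-\delta)m_0$, then $(\eta'')^mT\to\infty$ for $\eta''$ close enough to $\eta$, and (13) applies. ∎

### Proof of Theorem 9

The flows form a segment parametrized by cost, so $b$ is regular. We have $\alpha=p$ and $\rho=0$, and Thm. 4(b) gives $G(M)=O(1)$. In the rest of this proof, $\sigma_t$, $\xi_t$, $T$ and $K$ are defined afresh, and $x^-=\max\{-x,0\}$.

*The dynamics.* Under DBRA, let $X_t$ be the number of customers present at stage $t$, let $B_t$ be the remaining budget in current units, and let $U_t$ be the number of customers paid for. Thus $B_{t+1}=(B_t-U_t)/\gamma$. Put
$$Y_t=X_t-(1-\gamma p)B_t,$$
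so that $0<Y_0\le M$ and $Y_0\asymp M$. There is a rounding error $e_t$, with $|e_t|\le\mathbf 1[X_t>0]$, such that
$$U_t=X_t-Y_t^++e_t=(1-\gamma p)B_t-Y_t^-+e_t.$$
Write $X_{t+1}=pU_t+q(X_t-U_t)+\chi_t$, where $\chi_t$ is the sum of two centered binomial variables. Substituting,
$$Y_{t+1}=qY_t^+-Y_t^-/\gamma+\xi_t,\qquad\xi_t=\chi_t+(1/\gamma-q)e_t.\tag{14}$$
Put $\sigma_t^2=Mp^t$. Since $\mathbb EX_t\le\sigma_t^2$, we have $\|\xi_t\|_2\lesssim\sigma_t$.

Reward equals spend, so the loss is the expectation of the unspent budget
$$\Lambda=\lim_t\gamma^tB_t=\lim_t\gamma^tY_t^-/(1-\gamma p).$$
The second equality holds because every customer eventually leaves.

Let $T$ be the first positive stage with $Mq^T\le\sigma_T$. If $q=0$, then $T=1$. Otherwise $(p/q^2)^T\asymp M$ and $\sigma_T\asymp(p/q)^T$. In both cases $\gamma^T\sigma_T\asymp M^{\theta(q,p)}$ and $\sigma_T\to\infty$.

*Upper bound.* Define $\bar Y_0=Y_0$ and $\bar Y_{t+1}=q\bar Y_t+\xi_t$. Since $q<\sqrt p$, Minkowski's inequality gives
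$$\|\bar Y_t-q^tY_0\|_2\lesssim\sigma_t.$$
By (14), $Y_t\le\bar Y_t$ for all $t$. Equality holds up to and including the first stage $\tau$ with $Y_\tau<0$. Hence, for $1\le t<T$,
$$\Pr(\tau=t)\le\Pr(\bar Y_t<0)\lesssim\sigma_t^2/(Mq^t)^2.$$

Eq. (14) also gives $\gamma^{t+1}Y_{t+1}^-\le\gamma^tY_t^-+\gamma^{t+1}|\xi_t|$. Therefore
$$\sup_t\gamma^tY_t^-\le\sum_{u\ge\tau-1}\gamma^{u+1}|\xi_u|.$$
Apply Cauchy–Schwarz on each event $\{\tau=t\}$ with $t<T$, and on $\{\tau\ge T\}$. This yields
$$\mathbb E\sup_t\gamma^tY_t^-\lesssim\sum_{1\le t<T}\frac{\gamma^t\sigma_t^2}{Mq^t}+\gamma^T\sigma_T\lesssim\gamma^T\sigma_T.\tag{15}$$
The last step holds because the sum is empty if $q=0$, and is otherwise geometric with ratio $\gamma p/q>1$. So $\mathbb E\Lambda\lesssim\gamma^T\sigma_T$.

*Lower bound.* By (15) and $Y_T\le\bar Y_T$, we have $\mathbb E|Y_T|\lesssim\sigma_T$. So there is a constant $K$ such that $|Y_T|\le K\sigma_T$ with probability at least $1/2$.

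On every path $B_{t+1}\ge pB_t-1/\gamma$, so $B_T\ge b\sigma_T^2-O(1)$. On the event $|Y_T|\le K\sigma_T$, it follows that $U_T\gtrsim\sigma_T^2$ and $X_T-U_T\le K\sigma_T+1$. Eq. (14) then gives
$$Y_{T+1}\le2K\sigma_T+O(1)+\big(\mathrm{Bin}(U_T,p)-pU_T\big),$$
where the binomial variable counts the paid customers who stay. By the central limit theorem, the last term is below $-(2K+2)\sigma_T$ with conditional probability $\gtrsim1$. Thus $\mathbb EY_{T+1}^-\gtrsim\sigma_T$.

From stage $T+1$ on, the conditional expected spend in current units is at most $X_{T+1}/(1-\gamma p)$. Since also $\Lambda\ge0$,
$$\mathbb E\Lambda\ge\frac{\gamma^{T+1}\,\mathbb EY_{T+1}^-}{1-\gamma p}\gtrsim\gamma^T\sigma_T\asymp M^{\theta(q,p)}.\qquad∎$$
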